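\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathbb A}
\newcommand{\B}{\mathbb B}
\newcommand{\I}{\mathbb I}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\PCSP}{\mathsf{PCSP}}
\newcommand{\NP}{\mathsf{NP}}

\title{A Dichotomy for Finite-Domain PCSPs with\\ Semialgebraic Polymorphisms of Low Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Promise Constraint Satisfaction Problems ($\PCSP$s) over arbitrary finite domains whose polymorphisms are determined by the signs of a few real polynomials. The \emph{sign degree} of a function is the least possible sum of the degrees of these polynomials. We prove that if the $n$-ary polymorphisms have sign degree $O((\log\log\log\log n)^{1/3})$, in particular if it is bounded, then the decision problem is solved by the singleton basic linear program or is $\NP$-hard. This extends a dichotomy of Michno, which requires a Boolean domain, a single polynomial, non-negative coefficients and bounded degree. The proof uses no unproven conjecture, and it removes the Rich 2-to-1 Conjecture from the known hardness result for bounded-degree polynomial threshold polymorphisms with coordinates of large $p$-biased influence.
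\end{abstract}

\section{Introduction}

A \emph{Promise Constraint Satisfaction Problem} \cite{AGH17} asks us to tell instances that are satisfiable under strong constraints from instances that are unsatisfiable even under weak ones. The standard example is to tell $3$-colorable graphs from graphs that are not $100$-colorable.

Formally, a \emph{template} is a pair $(\A,\B)$ of relational structures of the same signature, with finite universes $A,B$ and a homomorphism $\A\to\B$. In $\PCSP(\A,\B)$ we must distinguish finite instances $\X$ with $\X\to\A$ from those with $\X\not\to\B$. Only this decision version is considered here. The signature may be infinite. In that case an instance lists the finitely many relations it uses, and \emph{$\NP$-hard} means that the restriction to some finite part of the signature is $\NP$-hard.

\subsection{Polymorphisms and linear programming}

A \emph{polymorphism} of arity $n$ is a homomorphism $\A^n\to\B$. Polymorphisms govern the complexity of the problem \cite{BG21,BBKO21}. They form a \emph{minion}: a set of functions closed under permuting, identifying and adding variables. Conversely, every non-empty minion on finite sets arises from a template, possibly of infinite signature \cite{Pip02}. When $\A=\B$ and the signature is finite, the problem is in $\mathsf P$ or is $\NP$-hard \cite{Bul17,Zhu20}. No such theorem is known for general templates, even Boolean ones.

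The algorithm relevant to us goes back to Brakensiek and Guruswami \cite{BG21}. Related singleton algorithms are studied in \cite{CZ23,Zhu25}.

\begin{definition}[Singleton BLP]
A \emph{BLP solution} $\lambda$ of an instance consists of a distribution $\lambda_v$ on $A$ for each variable $v$ and, for each constraint $C=((v_1,\dots,v_r),R)$, a distribution $\lambda_C$ on $R^\A$ whose $i$-th marginal is $\lambda_{v_i}$.

The algorithm SBLP starts with $A_v=A$ for all $v$. It repeatedly deletes $a$ from $A_v$ if no BLP solution has $\lambda_v(a)=1$ and $\operatorname{supp}\lambda_w\subseteq A_w$ for all $w$. It accepts if no $A_v$ becomes empty.
\end{definition}

SBLP runs in polynomial time and accepts whenever $\X\to\A$. It \emph{solves} $\PCSP(\A,\B)$ if every accepted instance maps to $\B$.

\subsection{Polynomial Threshold Functions and sign degree}

A Boolean function of the form $[Q(x)\ge0]$, with $Q$ a real polynomial, is a \emph{Polynomial Threshold Function} (PTF). Banakh and Kozik \cite{BK24} proved a dichotomy for Boolean templates whose polymorphisms are PTFs of degree one. Michno \cite[Theorem 1.20]{Mic25} proved one for any bounded degree, provided that all non-constant coefficients are non-negative.

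The other results in this direction rest on the Rich 2-to-1 Conjecture \cite{BKM21}. They are a dichotomy for monotone polymorphisms \cite{BGS21}, and hardness for bounded-degree PTFs with influential coordinates, due to Michno \cite[Theorem 1.21]{Mic25} and to Banakh and Michno \cite[Theorem 1.1]{BM26}. Recent preprints prove hardness of $4$-to-$1$ and $2$-to-$1$ games with perfect completeness \cite{FMW26,Ope26}. To our knowledge the rich version remains open.

We work with a larger class of functions. A real function on a finite product set has \emph{degree at most $d$} if it is a sum of functions that each depend on at most $d$ coordinates.

\begin{definition}[Sign degree]
A \emph{sign representation} of $f:A^n\to B$ is a list of nowhere-zero functions $Q_1,\dots,Q_k:A^n\to\mathbb R$ whose signs at $x$ determine $f(x)$. It has degree at most $D$ if $\deg Q_l\le d_l$ for positive integers $d_l$ with $\sum_l d_l\le D$. The \emph{sign degree} of $f$ is the least such $D$.
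\end{definition}

A test $Q(x)\ge0$ can be put in this form by adding a small constant to $Q$. So a PTF of degree $k\ge1$ has sign degree at most $k$. A rule $x\mapsto\arg\max_{b\in B}Q_b(x)$ with $\deg Q_b\le k$, breaking ties in a fixed order, has sign degree at most $k|B|^2$. Bounded sign degree is much more general than bounded PTF degree even over $\{0,1\}$: an intersection of two halfspaces has sign degree at most $2$, but may need degree $\Omega(n)$ as a PTF \cite{She13}.

\subsection{Our contribution}

\begin{theorem}\label{thm:main}
Let $(\A,\B)$ be a template on any finite universes, and suppose that its $n$-ary polymorphisms have sign degree $O((\log\log\log\log n)^{1/3})$. Then $\PCSP(\A,\B)$ (the decision version) is solved by SBLP or is $\NP$-hard.
\end{theorem}

Compared with \cite[Theorem 1.20]{Mic25}, the domains and the coefficients are arbitrary, several polynomials may be combined in any way, and the degree may grow, although very slowly. The special case of monotone PTFs answers the first question in \cite[Section 5]{Mic25}. We also make \cite[Theorem 1.21]{Mic25} and the PTF case of \cite[Theorem 1.1]{BM26} unconditional.

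\begin{corollary}\label{cor:influence}
Let $p\in(0,1)$ and $\delta>0$. Suppose that the polymorphisms of a Boolean template of finite signature are PTFs of bounded degree, each with a coordinate of $p$-biased influence at least $\delta$. Then its $\PCSP$ is $\NP$-hard.
\end{corollary}

The proofs in \cite{BK24,Mic25} follow heavy coordinates along chains of minors, as in \cite{BWZ21}. The difficulty for general polynomials is that identifying variables can cancel the dominant terms, so the weights in a function and in its minor may be unrelated.

We start instead from an instance $\I\not\to\B$ that SBLP accepts, and show that a failure of our reduction would give a homomorphism $\I\to\B$. We maximize the absolute value of the product of the representing polynomials over a class of inputs of bounded complexity. The class is designed so that a near-maximizer can be made to depend on fresh Label Cover edges while the product stays bounded. Parallel repetition then shows that, after averaging, no single label of a fresh edge matters. This gives random inputs on which a polymorphism is nearly constant, and its typical values define the homomorphism.

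\subsection{Organization of the paper}

Section~\ref{sec:reduction} describes the reduction. Section~\ref{sec:sensitivity} bounds the sensitivity of functions of low sign degree, and Section~\ref{sec:trees} introduces the inputs over which we maximize. Section~\ref{sec:dichotomy} proves both results, and Section~\ref{sec:future} lists open questions.

\section{Hardness from parallel repetition}\label{sec:reduction}

A \emph{Label Cover} instance is a bipartite graph with a constraint on the two labels of each edge. In its $k$-fold repetition, $k$ independent uniform edges are drawn. One player sees and labels their left ends, and the other their right ends. The \emph{value} is the largest achievable probability of satisfying all $k$ constraints.

\begin{theorem}[PCP theorem and parallel repetition \cite{ALMSS98,Raz98}]\label{thm:pcp}
There is $\beta<1$ for which it is $\NP$-hard to distinguish, among Label Cover instances with label set $[8]$, the satisfiable ones from the \emph{NO instances}, whose $k$-fold repetition has value at most $\beta^k$ for every $k$.
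\end{theorem}

Fix integers $K,N$, and put
\[
\Sigma=([8]^2)^K,\qquad M=|\Sigma|,\qquad \Omega=\Sigma^N.
\]
The elements of $[N]$ are \emph{slots}. A \emph{sample} $\tau$ is an $N\times K$ array of edges. A point $\omega\in\Omega$ gives a pair of labels to each edge of $\tau$. We call $\omega$, or one entry $\omega_j\in\Sigma$, \emph{valid} if its pairs satisfy their constraints.

A \emph{mask} is an array $\sigma\in\{\text{left},\text{right},\text{both}\}^{N\times K}$. The \emph{view} $q(\tau,\sigma)$ consists of $\sigma$ and, in each place, the left end, the right end or the whole edge, as $\sigma$ prescribes. The labels of the revealed ends are \emph{visible}. Equality of visible labels in slot $j$ divides $\Sigma$ into at most $M$ classes, the \emph{parts} of slot $j$.

The reduction is a long code construction in the style of \cite{BBKO21}. Take one copy of $\A^\Omega$ for each sample, with elements $(\tau,x)$ for $x:\Omega\to A$. Form $\X$ by identifying
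\begin{enumerate}
\item[(a)] $(\tau,x)$ with $(\tau,x')$ if $x$ and $x'$ agree on all points valid for $\tau$;
\item[(b)] $(\tau,x)$ with $(\tau',x)$ if $q(\tau,\sigma)=q(\tau',\sigma)$ for a mask $\sigma$ such that $x(\omega)$ depends only on the visible labels.
\end{enumerate}
For a finite signature and fixed $K,N$, this takes polynomial time.

\medskip\noindent\textbf{Completeness.} A satisfying labeling gives a valid point $\omega^\tau$ for each sample. The map $(\tau,x)\mapsto x(\omega^\tau)$ respects (a) and (b) and is a homomorphism $\X\to\A$.

\medskip\noindent\textbf{Soundness.} This is proved in Section~\ref{sec:dichotomy}. The next lemma is the only property of NO instances that we need. Comparing many views of one sample is an idea from Feige's multi-prover system \cite{Fei98}.

\begin{lemma}\label{lem:repetition}
Let $s\ge1$, $0<\delta<1$ and $t=\lceil2s/\delta\rceil$. There is $K=\Theta(\log t)$ such that the following holds for every $N$ and every NO instance. For each $\tau$ and $j$, let $\mathcal H^\tau_j$ be a family of subsets of $\Sigma$ such that, in any list of more than $s$ members, two share a valid element. For each view $q$, let $E_j(q)$ be a part of slot $j$. Then, for independent uniform $\tau$ and $\sigma$,
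\[
\Pr\big[E_j(q(\tau,\sigma))\in\mathcal H^\tau_j\text{ for at least $\delta N$ slots }j\big]\le3\exp(-\delta N/t^3).
\]
\end{lemma}

\begin{proof}
Call this probability $p$. Draw one sample and $t$ independent masks. By Jensen's inequality, the event holds for all $t$ views with probability at least $p^t$. In that case, since $s\le t\delta/2$, at least $\delta N/2$ slots have more than $s$ of their $t$ chosen parts in $\mathcal H_j^\tau$. Hence some two views choose parts with a common valid element in at least $N'=\lceil\delta N/t^2\rceil$ slots.

Fix two of the views and $N'$ slots. Consider the places in these slots where the first mask says left and the second says right. Their number $k$ is binomial with parameters $KN'$ and $1/9$. After conditioning on the masks and on the edges in all other places, the chosen parts give strategies for the $k$-fold repetition. If they share a valid element in each fixed slot, the players win. This has probability at most $\E\beta^k=\beta_1^{KN'}$, where $\beta_1=1-(1-\beta)/9$.

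Choose the least $K$ with $\beta_1^K\le\delta/(et)^2$. Then $p^t\le t^2(et^2/\delta)^{N'}\beta_1^{KN'}\le t^2e^{-N'}$. It remains to note that $t^{2/t}\le3$.
\end{proof}

\section{Sensitivity of sign representations}\label{sec:sensitivity}

In this section functions are defined on a finite product of finite sets, whose coordinates we call \emph{positions}. If we substitute for each position a function of at most $c$ new positions, degrees are multiplied by at most $c$.

The first lemma is essentially due to Anshu, Ben-David and Kundu \cite{ABK21}, building on Nisan and Szegedy \cite{NS94}. We include their argument to cover arbitrary alphabets.

\begin{lemma}\label{lem:markov}
Let $p$ have degree at most $d$ and values in $[-1,1]$, and fix an input $x$.
\begin{enumerate}
\item[(1)] If at each position at most $n$ of the inputs $x^1,\dots,x^b$ differ from $x$, then $\sum_j|p(x^j)-p(x)|\le36d^2n$.
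\item[(2)] If a random $x'$ differs from $x$ at each position with probability at most $\rho$, then $\E|p(x')-p(x)|\le36d^2\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $n\ge1$ and let $k=\lceil\pi\sqrt n/2\rceil\le3\sqrt n$. With $T_k$ the Chebyshev polynomial, put
\[
r(z)=\tfrac12-\tfrac12T_k\big(1-z(1-\cos(\pi/k))\big).
\]
Then $r(0)=0$, $r(1)=1$ and $r([0,n])\subseteq[0,1]$. In particular $r(z)/z$ is a polynomial.

For $y\in\{0,1\}^b$, let $z_i$ be the sum of $y_j$ over those $j$ with $x^j_i\ne x_i$. Independently at each position $i$, choose $x^j_i$ with probability $y_jr(z_i)/z_i$ for each such $j$, and keep $x_i$ otherwise. The expected value $\tilde p(y)$ of $p$ has degree at most $dk$ and lies in $[-1,1]$. It satisfies $\tilde p(0)=p(x)$ and $\tilde p(\mathbf e_j)=p(x^j)$, where $\mathbf e_j$ is the $j$-th unit vector.

Take the indices $j$ for which $p(x^j)-p(x)$ has a given sign. Set these $y_j$ to $1$ independently with probability $t$, and set the others to $0$. Then $\E\tilde p(y)$ is a polynomial in $t$ of degree at most $dk$, bounded by $1$ on $[0,1]$. Its derivative at $0$ is the sum of the selected differences, and has absolute value at most $2(dk)^2$ by Markov's polynomial inequality. Adding the two signs gives (1). For (2), approximate the law of $x'$ by uniform distributions on lists.
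\end{proof}

For the next two statements, let $F$ have a sign representation $Q_1,\dots,Q_k$ of degree at most $d$, and suppose that $G=\prod_lQ_l$ satisfies $|G|\le1$. Fix $0<\varepsilon<1$ and define
\begin{equation}\label{eq:gamma}
\Gamma(x)=\max(|G(x)|-\varepsilon,0)\cdot\mathbf e_{F(x)},\qquad
u(d,\delta)=\lceil300\,d^42^d/\delta^2\rceil .
\end{equation}
Norms of vectors are Euclidean. We assume no bound on the individual factors $Q_l$.

\begin{lemma}[Thinning]\label{lem:thinning}
Let $0<\delta\le\varepsilon$. Suppose that an input $x$ and sets of positions $P_0\supseteq\dots\supseteq P_d$ are generated by a random process in stages $0,\dots,d$, such that
\begin{itemize}
\item $P_i$ and the values of $x$ outside $P_i$ are determined after stage $i$;
\item for $i\ge1$, given the earlier stages, each position lies in $P_i$ with probability at most $1/u(d,\delta)$.
\end{itemize}
Then with probability at least $1-\delta$ the following holds for every $x'$ that agrees with $x$ outside $P_d$. We have $|G(x')-G(x)|\le\delta$, and $F(x')=F(x)$ unless $|G(x)|,|G(x')|\le\varepsilon$. Consequently $\E\|\Gamma(x')-\Gamma(x)\|\le3\delta$ for any random choice of such an $x'$.
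\end{lemma}

\begin{proof}
Fix $l$, and write $Q=Q_l$ and $p=G/Q_l$. For $i\in[d]$, let $z^i$ maximize $|p|$ among the inputs that agree with $x$ outside $P_{i-1}$. It is determined before stage $i$. Put
\[
\alpha_{l,i}=\max_z|G(z)-G(z^i)|+\max_z|p(z)/p(z^i)-1|,
\]
where $z$ ranges over the inputs that agree with $z^i$ outside $P_i$. Apply Lemma~\ref{lem:markov}(2) to $G$ and to $p/p(z^i)$, with only the positions in $P_{i-1}$ free. It gives $\E\alpha_{l,i}\le72d^2/u(d,\delta)$. There are at most $d^2$ pairs $(l,i)$. So with probability at least $1-\delta$, the maximum $\alpha$ of all $\alpha_{l,i}$ is less than $\delta2^{-d-2}$. Assume this.

For $z$ as above and $\kappa=p(z)/p(z^i)\ge1/2$, we have
\begin{equation}\label{eq:factor}
|Q(z)-Q(z^i)|\cdot|p(z^i)|=|G(z)-\kappa G(z^i)|/\kappa\le2\alpha.
\end{equation}
For $S\subseteq[d]$, obtain $x_S$ from $x$ by copying $z^i$ onto $P_{i-1}\setminus P_i$ for each $i\in S$. Obtain $x'_S$ from $x'$ in the same way. A difference of order $d+1$ along disjoint blocks annihilates $Q$, so
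\[
\sum_{S\subseteq[d]}(-1)^{|S|}\big(Q(x'_S)-Q(x_S)\big)=0.
\]
If $S\neq\emptyset$ and $i=\min S$, then both $x_S$ and $x_S'$ agree with $z^i$ outside $P_i$. Also $|p(x)|,|p(x')|\le|p(z^i)|$. Solving for the term $S=\emptyset$ and using \eqref{eq:factor}, we get
\[
|Q(x')-Q(x)|\cdot\max(|p(x)|,|p(x')|)\le2^{d+2}\alpha<\delta.
\]
If $|G(x)|>\varepsilon$, this gives $|Q(x')-Q(x)|<|Q(x)|$, and symmetrically if $|G(x')|>\varepsilon$. In either case no factor changes sign, so $F(x')=F(x)$. The same alternating sum for $G$ gives $|G(x')-G(x)|\le2^{d+1}\alpha<\delta$.

On this event $\|\Gamma(x')-\Gamma(x)\|\le\delta$, and otherwise this norm is at most $2$.
\end{proof}

\begin{corollary}\label{cor:blocks}
If $x^1,\dots,x^b$ differ from $x$ on pairwise disjoint blocks of positions, then
\[
\sum_j\|\Gamma(x^j)-\Gamma(x)\|\le s(d,\varepsilon):=36d^2+2u(d,\varepsilon)^d.
\]
\end{corollary}

\begin{proof}
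The $j$-th term is at most $|G(x^j)-G(x)|$ unless $|G(x)|>\varepsilon$ and $F(x^j)\ne F(x)$. By Lemma~\ref{lem:markov}(1), it suffices to show that there are fewer than $u^d$ exceptional terms, where $u=u(d,\varepsilon)$. Otherwise, index $u^d$ of their blocks by $[u]^d$ and reveal a uniform index one digit at a time. Let $P_i$ be the union of the blocks consistent with the first $i$ digits. Some change inside $P_d$ always changes $F$, contradicting Lemma~\ref{lem:thinning}.
\end{proof}

We also need a standard form of the argument of Kahn, Kalai and Linial \cite{KKL88}.

\begin{lemma}\label{lem:kkl}
Let $g(\xi)\in[0,1]$ be a function of i.i.d.\ variables $\xi_Z$ whose values all have probability at least $\lambda_0$. Let $\iota_Z$ be the expected absolute change of $g$ when $\xi_Z$ is resampled. If $\sum_Z\iota_Z\le s$ and $\max_Z\iota_Z\le\eta$, then for every integer $k\ge1$,
\[
\operatorname{Var}g\le s\big(1/k+(3/\lambda_0)^k\sqrt\eta\big).
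\]
\end{lemma}

\begin{proof}
Let $g_Z=g-\E_{\xi_Z}g$, so that $|g_Z|\le1$ and $\|g_Z\|_1\le\iota_Z$. The orthogonal decomposition by degree gives
\[
\operatorname{Var}g\le\sum_Z\big(\|g_Z\|_2^2/k+\|g_Z^{\le k}\|_2^2\big).
\]
Every $w$ of degree at most $k$ satisfies $\|w\|_4^2\le(3/\lambda_0)^k\|w\|_2^2$ \cite[Theorem 10.21]{ODo14}. By duality, $\|g_Z^{\le k}\|_2^2\le(3/\lambda_0)^k\|g_Z\|_{4/3}^2\le(3/\lambda_0)^k\iota_Z^{3/2}$. Finally, $\|g_Z\|_2^2\le\iota_Z$.
\end{proof}

\section{Tree partitions and dominant inputs}\label{sec:trees}

Now \emph{inputs} are functions $x:\Omega\to\Lambda$, for a finite set $\Lambda$. Fix integers $d,h,L\ge1$, put
\begin{equation}\label{eq:width}
m=(300d^4h)^2,\qquad T=4^dmL,
\end{equation}
and assume $N\ge T$. A subset of $\Omega$, or a function on $\Omega$, is \emph{$U$-measurable} if it depends only on the slots in $U$.

\begin{definition}[Tree partition]
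A \emph{tree partition} is a tree whose nodes $i$ carry \emph{scopes} $U_i\subseteq[N]$ of size at most $T$ and possibly empty \emph{regions} $\Omega_i$ that partition $\Omega$. For every edge $ab$, the union of the regions on the side of $a$ must be both $U_a$-measurable and $U_b$-measurable.
\end{definition}

Each $\Omega_i$ is $U_i$-measurable, since it is the complement of the sides of the neighbors of $i$. Fixing the slots in $U_i$ divides $\Omega_i$ into \emph{cells}. An input is \emph{$r$-simple} if it is constant on the cells of some tree partition with at most $r$ nodes.

\begin{lemma}\label{lem:prune}
If $G:\Lambda^\Omega\to\mathbb R$ has degree at most $d$, then
\[
\max_{x\text{ $4d$-simple}}|G(x)|\le(8d+1)^d\max_{x\text{ $2d$-simple}}|G(x)|.
\]
\end{lemma}

\begin{proof}
Let $x$ be $4d$-simple. For a set $S$ of nodes, let $x_S$ equal $x$ on their regions and a fixed constant elsewhere. By M\"obius inversion and the degree bound, $G(x)$ is a signed sum of at most $\sum_{i\le d}\binom{4d}{i}2^i\le(8d+1)^d$ values $G(x_S)$ with $|S|\le d$. We show that each such $x_S$ is $2d$-simple, by removing nodes $b\notin S$.

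If $b$ is a leaf, give its region to its neighbor. Suppose that $b$ has exactly two neighbors $a,c$, with sides $W_a,W_c\subseteq\Omega$. Let $W$ be the set of points that agree on $U_a\cap U_c$ with a point of $W_a$. Then $W\supseteq W_a$. Also $W\cap W_c=\emptyset$: points of $W_a$ and $W_c$ that agree on $U_a\cap U_c$ could be combined into a point of both. Give $\Omega_b\cap W$ to $a$ and the rest of $\Omega_b$ to $c$, and replace $b$ by an edge $ac$. The new edge has sides $W$ and $\Omega\setminus W$.

Neither operation changes the sides of any other edge, and $x_S$ stays constant on cells. At the end, either there is one node or all nodes of degree at most two are in $S$. So at most $2d$ nodes remain.
\end{proof}

The factor in Lemma~\ref{lem:prune} does not depend on $T$ or $M$. This will let us choose the Label Cover parameters after all sensitivity bounds are fixed.

Next we free $L$ slots in selected places, so that an input can depend there on new slots.

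\begin{definition}[Frame]
A \emph{frame} consists of the following data.
\begin{itemize}
\item A tree partition with at most $2d$ nodes and scopes of size exactly $T$, and an input $x^*$ constant on its cells.
\item For each node $i$, a \emph{chosen class} $V_i\subseteq U_i$ with $|V_i|\ge mL$. Here a class is a maximal set of slots that lie in exactly the same scopes.
\item For each chosen class $V$, a set $J_V\subseteq V$ of size $L$. A \emph{slab} is a subset of $\Sigma^V$ obtained by fixing the slots in $V\setminus J_V$.
\item For each slab, one of its points, called its \emph{anchor}.
\end{itemize}
For a set $H$ of slabs, define $\varphi_H:\Omega\to\Omega$ as follows: for each chosen class $V$, if the slab containing $\omega_V$ is in $H$, replace $\omega_V$ by its anchor. Put $x_H=x^*\circ\varphi_H$.
\end{definition}

A class is either contained in a given scope or disjoint from it. Hence pulling back the regions along any map that acts separately on each class gives a tree partition with the same scopes.

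The measure $\mu$ in the next proof is a fractional certificate, as studied for bounded polynomials by Lovett and Zhang \cite{LZ23}.

\begin{lemma}\label{lem:frame}
Let $G$ have degree at most $d$, and let $\varepsilon_0>0$ be the maximum of $|G|$ on $2d$-simple inputs. There is a frame such that $|G(x_H)|\ge\varepsilon_0/2$ whenever $|H|\le h$.
\end{lemma}

\begin{proof}
Let $x^*$ attain the maximum, and enlarge the scopes of its tree partition to size $T$. There are at most $4^d$ classes, so we can choose the classes $V_i$.

Let $P$ be the disjoint union of the sets $\Sigma^V$ over the chosen classes. A family $\psi$ of maps $\Sigma^V\to\Sigma^V$ acts on $\Omega$, and we regard $\psi$ as an input with position set $P$. Each value of $x^*\circ\psi$ depends on at most $2d$ positions, and $x^*\circ\psi$ is $2d$-simple. So $\psi\mapsto G(x^*\circ\psi)/\varepsilon_0$ has degree at most $2d^2$ and is bounded by $1$.

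Call a subset of $P$ \emph{critical} if some $\psi$ that moves only its points changes this function by more than $1/2$ from its value at the identity. By Lemma~\ref{lem:markov}(2), every distribution on critical sets covers some position with probability at least $1/(288d^4)$. By the minimax theorem, some probability measure $\mu$ on $P$ gives every critical set mass at least $1/(288d^4)$.

In each chosen class take disjoint $L$-subsets $J_V^1,\dots,J_V^m$. Two distinct positions share a slab for at most one of the $m$ choices $J_V=J_V^i$. So for some $i$, the sum of $\mu(a)\mu(a')$ over ordered pairs $a\ne a'$ in a common slab is at most $1/m$. Use this $i$, and anchor each slab $Z$ at a point $a_Z$ of largest mass. Then
\[
\mu(Z\setminus\{a_Z\})^2\le\mu(Z)\big(\mu(Z)-\mu(a_Z)\big)\le\mu(Z)^2-\sum_{a\in Z}\mu(a)^2\le1/m.
\]
The positions moved by $\varphi_H$ have mass at most $h/\sqrt m=1/(300d^4)$, so they do not form a critical set.
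\end{proof}

Fix a frame and a set $H$ of slabs. For $\omega\in\Omega$, let $i$ be the node with $\varphi_H(\omega)\in\Omega_i$, and let $Z(\omega)$ be the slab containing $\omega_{V_i}$. Put $W_H=\{\omega:Z(\omega)\in H\}$. A \emph{table} is a map $\Lambda\to\Lambda$. Given a table $\xi_Z$ for each slab and a table $y_\omega$ for each point, define
\[
x[H,\xi,y](\omega)=
\begin{cases}
\xi_{Z(\omega)}(x_H(\omega))&\text{if }\omega\notin W_H,\\
y_\omega(x_H(\omega))&\text{if }\omega\in W_H.
\end{cases}
\]

\begin{lemma}\label{lem:plant}
For every $H$ and every set $Y$ of at most $L$ slots, there is a tree partition with at most $4d$ nodes such that $x_H$ and $Z(\cdot)$ are constant on its cells, and $\omega_Y$ is constant on each cell inside $W_H$. In particular, every $x[H,\xi,y]$ with $Y$-measurable $y$ is constant on these cells.
\end{lemma}

\begin{proof}
Pull back the partition of the frame along $\varphi_H$. The set of points whose $V_i$-slab lies in $H$ is $(U_i\setminus J_{V_i})$-measurable, and on this set $\varphi_H$ ignores the slots in $J_{V_i}$. So $W_i=W_H\cap\varphi_H^{-1}(\Omega_i)$ is $(U_i\setminus J_{V_i})$-measurable, as are the restrictions of $x_H$ and $Z(\cdot)$ to it. For each $i$, move $W_i$ to a new leaf attached to $i$, with scope $(U_i\setminus J_{V_i})\cup Y$.
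\end{proof}

\section{Dichotomy for polymorphisms of low sign degree}\label{sec:dichotomy}

The hypothesis on polymorphisms is needed at one arity only. Write $\exp^{(k)}$ for the $k$-fold iterated exponential.

\begin{theorem}[Extended version]\label{thm:extended}
Suppose that SBLP does not solve $\PCSP(\A,\B)$. There is a constant $c$ such that for every integer $D\ge2$, some $n\le\exp^{(4)}(cD^2\log D)$ has the following property. If all $n$-ary polymorphisms have sign degree at most $D$, then $\PCSP(\A,\B)$ is $\NP$-hard.
\end{theorem}

To deduce Theorem~\ref{thm:main}, take a large $n'$ and let $D=O((\log\log\log\log n')^{1/3})$ bound the sign degree at arity $n'$. Then $n\le n'$. The bound $D$ passes to arity $n$ by adding dummy variables and fixing their values in a representation.

We now prove Theorem~\ref{thm:extended}. Fix an instance $\I\not\to\B$ that SBLP accepts, with variable set $I$ and constraints of arity at most $r$. Let $A_v$ be the final sets of the algorithm. For $a\in A_v$, fix a BLP solution $\lambda^{v,a}$ supported on these sets with $\lambda^{v,a}_v(a)=1$. Implicit constants may depend on these data and on $B$, but not on $D$. Put
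\[
\Lambda=\prod_{v\in I}A_v,\qquad B'=B^I,\qquad d=D|I|.
\]
An input $x:\Omega\to\Lambda$ is thus a family of functions $x_v:\Omega\to A_v$.

\subsection{Random tables and parameters}

For a probability vector $\theta$ on $I$, let $\pi_\theta$ be the law of a random table $\xi$ with independent entries
\[
\xi(a)_w\sim\sum_{v\in I}\theta_v\lambda_w^{v,a_v}\qquad(a\in\Lambda,\ w\in I).
\]
If $\theta=\mathbf e_v$, then $\xi(a)_v=a_v$ with certainty. The next lemma lets a single $\theta$ serve all variables.

\begin{lemma}\label{lem:grid}
There are $\varepsilon_1=d^{-O(d)}$ in $(0,1]$ and a set $\Theta$ of at most $d|I|+1$ probability vectors, with all entries at least $1/(2|I|)$, such that for any polynomials $(p_v)_{v\in I}$ on $\mathbb R^I$ of degree at most $D$,
\[
\max_{\theta\in\Theta}\prod_v|p_v(\theta)|\ge\varepsilon_1\prod_v|p_v(\mathbf e_v)|.
\]
\end{lemma}

\begin{proof}
Write $I=[k]$. Let $\theta(t)$ be the polynomial curve of degree at most $k$ with $\theta(0)$ uniform and $\theta(v)=\mathbf e_v$. Its entries sum to $1$, and they are at least $1/(2k)$ on some interval $[0,t_0]$ with $0<t_0\le1$. Let $\Theta$ be the image of $dk+1$ equally spaced points of this interval.

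We may assume that all $p_v(\mathbf e_v)\ne0$. The polynomials $p_v(\theta(t))$ have at most $dk$ complex roots in total. So one of our points $t$ is at distance at least $t_0/(2dk)$ from every root $z$. Then $|v-z|\le(1+2dk^2/t_0)|t-z|$ for all $v\in[k]$. Multiplying over the roots proves the claim with $\varepsilon_1=(1+2dk^2/t_0)^{-dk}$.
\end{proof}

For $\theta\in\Theta$, all positive probabilities of $\pi_\theta$ are at least a constant $\lambda_0$. We choose the parameters in the following order.
\begin{enumerate}
\item Put $\varepsilon_0=(8d+1)^{-d}$, $\varepsilon=\varepsilon_0\varepsilon_1/(4|\Theta|)$, $s=s(d,\varepsilon)$ and $\nu=\varepsilon^2/(2r|B'|^2)$. Then $s=\exp(O(d^2\log d))$ and $1/\nu\le s^{O(1)}$.
\item Choose $\eta=\exp(-s^{O(1)})\le\varepsilon$ so that Lemma~\ref{lem:kkl} gives variance at most $\nu/(3|B'|)$. Put $h=|\Theta|\,u(2d^2,\eta/3)^{2d^2}$.
\item Put $\ell=\lceil\ln u(d,\nu/18)\rceil$ and $\alpha=\nu/(3d\ell s)$.
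\item Take $t$ and $K$ from Lemma~\ref{lem:repetition}, with $4s/\alpha$ and $\alpha/8$ in place of $s$ and $\delta$. Put $L=d\ell M$, and define $T$ by \eqref{eq:width}. Then $M=s^{O(1)}$ and $T=\exp(s^{O(1)})$.
\item A frame or a $4d$-simple input involves at most $4dT$ slots. So the number of each is at most some $\mathcal N=N^{4dT}\exp(M^{O(dT)})$. Choose $N=M^{O(dT)}\ge T$ so that
\begin{equation}\label{eq:N}
\frac{\alpha\,3^{-2dTK}}{4\mathcal N^3}>3\exp\Big(-\frac{\alpha N}{8t^3}\Big).
\end{equation}
\end{enumerate}
The arity is $n=|\Omega|=M^N\le\exp^{(3)}(s^{O(1)})=\exp^{(4)}(O(D^2\log D))$.

Assume that all $n$-ary polymorphisms have sign degree at most $D$. We may make the signature finite: keep the symbols used by $\I$ and, for each $n$-ary function that is not a polymorphism, one symbol witnessing this.

It remains to prove that the reduction of Section~\ref{sec:reduction} is sound. Suppose, for a contradiction, that $\X\to\B$ for a NO instance.

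\subsection{Averaging over samples}

The homomorphism gives a polymorphism $f^\tau:A^\Omega\to B$ for each sample. Choose a sign representation of it of degree at most $D$, and let $g^\tau$ be the product of its members. By (a), we may fix the values at invalid points, so that the representation ignores them. For an input $x$ put
\[
F^\tau(x)=(f^\tau(x_v))_{v\in I}\in B',\qquad G^\tau(x)=\prod_vg^\tau(x_v).
\]
Then $G^\tau$ is the product of a sign representation of $F^\tau$ of degree at most $d$. Rescale so that the maximum of $|G^\tau|$ on $2d$-simple inputs is $\varepsilon_0$. By Lemma~\ref{lem:prune},
\begin{equation}\label{eq:bounded}
|G^\tau(x)|\le1\quad\text{for every $4d$-simple }x.
\end{equation}
Define $\Gamma^\tau$ by \eqref{eq:gamma}, and assign to $\tau$ a frame given by Lemma~\ref{lem:frame}.

For inputs $x,x'$, a slot $j$ and $E\subseteq\Sigma$, let $(x,x')_{j,E}$ equal $x'$ where $\omega_j\in E$ and $x$ elsewhere. Call the pair $(x,x')$ \emph{admissible} if these inputs are $4d$-simple for all $j$ and $E$. For such a pair and a fixed $j$, regard $E$ as an element of $\{0,1\}^\Sigma$. Corollary~\ref{cor:blocks} and \eqref{eq:bounded} give
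\begin{equation}\label{eq:parts}
\sum_i\|\Gamma^\tau((x,x')_{j,E_i})-\Gamma^\tau(x)\|\le s
\end{equation}
whenever no two of the sets $E_i$ share a valid element. Indeed, deleting the invalid elements makes the sets disjoint and changes no term.

A single $G^\tau$ may depend heavily on one point of $\Omega$. Averaging removes this dependence.

\begin{lemma}\label{lem:average}
There are a frame, a view $q$ that reveals whole edges in all slots of the frame's scopes, and a distribution $\mathcal D$ on samples that have this frame and are consistent with $q$, with the following property. The function $\bar\Gamma=\E_{\tau\sim\mathcal D}\Gamma^\tau$ satisfies, for every admissible pair,
\[
\frac1N\sum_{j=1}^N\ \max_{E\text{ a part of slot }j}\|\bar\Gamma((x,x')_{j,E})-\bar\Gamma(x)\|\le\alpha.
\]
\end{lemma}

\begin{proof}
Take the most frequent frame. For uniform $\tau$ and $\sigma$, let $\mathcal A$ be the event that $\tau$ has this frame and $\sigma$ says ``both'' throughout its scopes. Then $\Pr[\mathcal A]\ge3^{-2dTK}/\mathcal N$. For each view $q$ that is possible under $\mathcal A$, let $\mathcal D_q$ be the law of $\tau$ given $q$ and $\mathcal A$.

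Suppose that each $\mathcal D_q$ fails, as witnessed by a pair $(x_q,x'_q)$ and parts $E_j(q)$. Put
\[
\Delta_j=\|\Gamma^\tau((x_q,x'_q)_{j,E_j(q)})-\Gamma^\tau(x_q)\|\in[0,2].
\]
By the triangle inequality, the average of the $\Delta_j$ has expectation greater than $\alpha$ given $\mathcal A$. So it exceeds $\alpha/2$ with conditional probability at least $\alpha/4$. When it does, $\Delta_j>\alpha/4$ for at least $\alpha N/8$ slots.

There are at most $\mathcal N^2$ admissible pairs. Hence for some fixed pair $(x,x')$, this happens together with $(x_q,x_q')=(x,x')$ with probability at least the left side of \eqref{eq:N}. Let
\[
\mathcal H_j^\tau=\{E\subseteq\Sigma:\|\Gamma^\tau((x,x')_{j,E})-\Gamma^\tau(x)\|>\alpha/4\}.
\]
By \eqref{eq:parts}, in any list of more than $4s/\alpha$ members, two share a valid element. So Lemma~\ref{lem:repetition} bounds the same probability by the right side of \eqref{eq:N}, a contradiction.
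\end{proof}

\subsection{Rounding the linear program}

Fix the frame, the view $q$ and the distribution $\mathcal D$ of Lemma~\ref{lem:average}. For $\theta\in\Theta$, make the following independent choices.
\begin{itemize}
\item Draw a table $\xi_Z\sim\pi_\theta$ for each slab, and a \emph{default} table $\zeta_\infty\sim\pi_\theta$.
\item Draw $L$ \emph{entries} $(j_k,E_k,\zeta_k)$. The slot $j_k$ is uniform. The set $E_k$ equals each part of slot $j_k$ with probability $1/M$, and is empty otherwise. The table $\zeta_k$ is drawn independently from $\pi_\theta$.
\end{itemize}
Entry $k$ \emph{covers} $\omega$ if $\omega_{j_k}\in E_k$. Let $y_\omega$ be the table of the first entry covering $\omega$, or $\zeta_\infty$ if there is none. A similar first-hit rule appears in the rounding scheme of Kleinberg and Tardos \cite{KT02}.

We study the random input $x=x[H,\xi,y]$, which is $4d$-simple by Lemma~\ref{lem:plant}. Let $x^Z$ be obtained from it by resampling $\xi_Z$.

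\begin{claim}\label{claim:closed}
There is a set $H$ of at most $h$ slabs such that $\E\|\bar\Gamma(x^Z)-\bar\Gamma(x)\|\le\eta$ for all $\theta\in\Theta$ and all $Z\notin H$.
\end{claim}

\begin{proof}
Otherwise we can successively choose distinct slabs $Z_1,\dots,Z_h$ such that $Z_k$ violates the inequality for $H=\{Z_1,\dots,Z_{k-1}\}$ and some $\theta_k$. Put $d'=2d^2$ and $u=u(d',\eta/3)$. Select $u^{d'}$ indices $k$ with the same $\theta_k=\theta$, and match them in increasing order with the words of $[u]^{d'}$ in lexicographic order.

Fix $\tau$, $\xi$ and $y$. Regard the slabs as positions, where the value at $Z$ consists of a table and a bit saying whether $Z\in H$. Each value of $x[H,\xi,y]$ depends on at most $2d$ positions. So in terms of these positions the sign representation of $F^\tau$ has degree at most $d'$. Its product is bounded by $1$, by Lemma~\ref{lem:plant} and \eqref{eq:bounded}.

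Reveal a uniform selected index $k$ one digit at a time, and use $H=\{Z_1,\dots,Z_{k-1}\}$. After $i$ digits, let $k^-$ and $k^+$ be the smallest and largest indices still possible, and put $P_i=\{Z_{k^-},\dots,Z_{k^+}\}$. The values outside $P_i$ are determined at this stage. Given the earlier digits, each slab lies in $P_i$ with probability at most $1/u$. Finally, $P_{d'}=\{Z_k\}$.

By Lemma~\ref{lem:thinning}, resampling $\xi_{Z_k}$ changes $\Gamma^\tau$ by at most $\eta$ in expectation. Averaging over $\tau$, $\xi$ and $y$ contradicts the choice of the slabs.
\end{proof}

Fix this $H$ from now on.

\begin{claim}\label{claim:variance}
For every $\theta\in\Theta$, we have $\E\|\bar\Gamma(x)-\E\bar\Gamma(x)\|^2\le\nu$.
\end{claim}

\begin{proof}
Obtain $x^{-k}$ from $x$ by replacing $E_k$ with $\emptyset$, and obtain $x^\infty$ by replacing $\zeta_\infty$ with a fixed table. Condition on $\xi$ and apply the Efron--Stein inequality. The variance in question is at most
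\[
\sum_{b\in B'}\operatorname{Var}\E[\bar\Gamma(x)_b\mid\xi]
+\sum_{k=1}^L\E\|\bar\Gamma(x)-\bar\Gamma(x^{-k})\|^2
+\E\|\bar\Gamma(x)-\bar\Gamma(x^\infty)\|^2.
\]
We bound each of the three contributions by $\nu/3$.

\emph{The slabs.} The inputs $x^Z$ differ from $x$ on disjoint unions of cells of the partition in Lemma~\ref{lem:plant}. With these cells as positions, Corollary~\ref{cor:blocks} and \eqref{eq:bounded} give $\sum_Z\|\Gamma^\tau(x^Z)-\Gamma^\tau(x)\|\le s$ for each $\tau$. The same bound follows for $\bar\Gamma$. Tables of slabs in $H$ are unused, and Claim~\ref{claim:closed} covers the other slabs. So Lemma~\ref{lem:kkl} bounds each of the $|B'|$ variances by $\nu/(3|B'|)$.

\emph{The entries.} Obtain $x^{+k}$ by replacing $E_k$ with $\Sigma$. The pair $(x^{-k},x^{+k})$ is independent of $(j_k,E_k)$. The input $(x^{-k},x^{+k})_{j,E}$ is the one obtained by using $(j,E,\zeta_k)$ as entry $k$. So the pair is admissible by Lemma~\ref{lem:plant}, and $x=(x^{-k},x^{+k})_{j_k,E_k}$.

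In each slot, the changes of $\bar\Gamma$ caused by the different parts sum to at most $s$, by \eqref{eq:parts}. The largest of them is at most $\alpha$ on average over the slots, by Lemma~\ref{lem:average}. Each part is chosen with probability $1/M$, so the $k$-th term is at most $s\alpha/M$. The total is at most $Ls\alpha/M=\nu/3$.

\emph{The default table.} Fix $\tau$, $\xi$ and all slots $j_k$. Use as positions the cells of Lemma~\ref{lem:plant} for $Y=\{j_1,\dots,j_L\}$. Reveal the entries in $d$ stages of $\ell M$ entries each. Let $P_i$ consist of the cells inside $W_H$ that are uncovered after stage $i$.

The values of $x$ outside $P_i$ are determined after stage $i$. A cell survives a stage with probability at most $(1-1/M)^{\ell M}\le1/u(d,\nu/18)$. Also, $x^\infty$ agrees with $x$ outside $P_d$. So Lemma~\ref{lem:thinning} gives $\E\|\Gamma^\tau(x)-\Gamma^\tau(x^\infty)\|\le\nu/6$. Average over the fixed choices and use that these norms are at most $2$.
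\end{proof}

\begin{claim}\label{claim:mass}
For some $\theta\in\Theta$, we have $\E_{\tau\sim\mathcal D}\E_x|G^\tau(x)|\ge2\varepsilon$.
\end{claim}

\begin{proof}
Fix $\tau$ and all pairs $(j_k,E_k)$, so that only the tables are random. The components $x_v$ are then independent, so $\E G^\tau(x)=\prod_vp_v(\theta)$, where $p_v(\theta)=\E g^\tau(x_v)$.

Table entries are independent and their laws are linear in $\theta$. Hence $p_v$ is a polynomial of degree at most $D$. At $\theta=\mathbf e_v$ we have $x_v=(x_H)_v$, so $\prod_vp_v(\mathbf e_v)=G^\tau(x_H)$. Lemmas~\ref{lem:grid} and~\ref{lem:frame} give
\[
\sum_{\theta\in\Theta}\E|G^\tau(x)|\ge\varepsilon_1|G^\tau(x_H)|\ge\varepsilon_0\varepsilon_1/2=2\varepsilon|\Theta|.
\]
Now average over $\tau$ and the pairs $(j_k,E_k)$, whose laws do not depend on $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extended}]
Take $\theta$ from Claim~\ref{claim:mass}. The value $x(\omega)$ depends only on labels visible in $q$. By (b), $F^\tau(x)$ therefore has one value $F(x)$ for all $\tau$ in the support of $\mathcal D$. So $\bar\Gamma(x)$ is a non-negative multiple of $\mathbf e_{F(x)}$.

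By Claim~\ref{claim:mass}, the coordinates of $\E\bar\Gamma(x)$ sum to at least $\varepsilon$. Choose $b\in B^I$ whose coordinate is at least $\varepsilon/|B'|$. If $F(x)\ne b$, then $\|\bar\Gamma(x)-\E\bar\Gamma(x)\|\ge\varepsilon/|B'|$. Claim~\ref{claim:variance} and Chebyshev's inequality give
\[
\Pr[F(x)\ne b]\le\nu|B'|^2/\varepsilon^2=1/(2r).
\]

Let $C=((v_1,\dots,v_{r'}),R)$ be a constraint of $\I$, and fix $\tau$ in the support of $\mathcal D$. Repeat the construction of $x$, but let each table send each $a\in\Lambda$ to an independent tuple drawn from $\sum_v\theta_v\lambda_C^{v,a_v}$. The result is a function $\Omega\to R^\A$ whose $i$-th component $x^{(i)}$ has the same law as $x_{v_i}$.

By the union bound, with positive probability $f^\tau(x^{(i)})=b_{v_i}$ for all $i$. Since $f^\tau$ is a polymorphism, $(b_{v_1},\dots,b_{v_{r'}})\in R^\B$. Thus $b$ is a homomorphism $\I\to\B$, a contradiction. The reduction is therefore sound, and Theorem~\ref{thm:pcp} gives $\NP$-hardness.
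\end{proof}

\subsection{Hardness from influential coordinates}

In the $p$-biased Fourier basis, the influence of coordinate $i$ is $\sum_{S\ni i}\hat f(S)^2$. Other conventions differ by a factor depending on $p$. We use low-degree concentration of PTFs: for each degree bound, $p\in(0,1)$ and $\gamma>0$, there is $k$ such that all PTFs of that degree satisfy $\sum_{|S|>k}\hat f(S)^2\le\gamma$ \cite[Proposition 4.2 and Appendix B]{BM26}. The words in the next proof adapt the skeletal matrices of \cite{CZ23,Zhu25}.

\begin{proof}[Proof of Corollary~\ref{cor:influence}]
By Theorem~\ref{thm:main}, it suffices to show that SBLP does not solve the problem. Suppose that it does. Take $k$ as above for $\gamma=\delta/2$, and put
\[
\Phi(f)=\sum_i\Big(\sum_{S\ni i,\ |S|\le k}\hat f(S)^2\Big)^2.
\]
Every polymorphism has $\Phi(f)\ge\delta^2/4$. Fix an integer $b>8k^2/\delta^2$.

Call a word in $\{0,1/b,\dots,1\}^g$ \emph{good} if it is all $0$, is all $1$, or contains both a $0$ and a $1$. Form an instance whose variables are the good words. Impose $R$ on $(w^1,\dots,w^r)$ if, for every $j\in[g]$, some distribution on $R^\A$ has mean $(w^1_j,\dots,w^r_j)$. Each $j$ gives a BLP solution. Every value used by these solutions at a variable has probability $1$ in one of them, so SBLP deletes no such value and accepts. Let $\psi$ be a homomorphism from this instance to $\B$, extended by $0$ to the other words.

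Split $[n]$ into groups of size $b$. For a list $\mathcal L$ of $g$ groups or singletons, let $f_{\mathcal L}(x)$ be $\psi$ applied to the word of averages of $x$ over these sets. Let $\mathcal L'$ be a list of independent uniform groups. Obtain $\mathcal L$ by overwriting $n$ distinct uniformly random places with the $n$ singletons. All words produced by $\mathcal L$ are good, so $f_{\mathcal L}$ is a polymorphism. The function $f_{\mathcal L'}$ is symmetric within each group, and the inner sums in $\Phi$ add up to at most $k$. Hence $\Phi(f_{\mathcal L'})\le k^2/b<\delta^2/8$.

Expanding the Fourier coefficients gives
\[
\Phi(f)=\E\big[\kappa(x^1,\dots,x^4)f(x^1)\cdots f(x^4)\big]
\]
for four independent $p$-biased inputs, where $\kappa$ does not depend on $f$ and $|\kappa|\le n^{O(1)}$. With probability $1-e^{-\Omega(n)}$, each pattern in $\{0,1\}^4$ is the constant value of $(x^1,\dots,x^4)$ on some group. Fix such inputs. Under $\mathcal L'$, the quadruples of averages form an i.i.d.\ sequence. Under $\mathcal L$, we plant in this sequence, at random places, $n$ fixed letters that each have positive probability. The total variation distance between the two laws tends to $0$ as $g\to\infty$.

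Taking first $n$ and then $g$ large, we get $\E\Phi(f_{\mathcal L})\le\E\Phi(f_{\mathcal L'})+\delta^2/8<\delta^2/4$, a contradiction.
\end{proof}

\section{Conclusions and future research}\label{sec:future}

Unless $\mathsf P=\NP$, SBLP solves all tractable templates whose polymorphisms have bounded or very slowly growing sign degree. Our proof uses one sign representation on the whole of $\Omega$, which is why the permitted growth is so slow.

\begin{question}
Is there a dichotomy for templates whose $n$-ary polymorphisms have sign degree $O(\log n)$, or $n^{o(1)}$?
\end{question}

The proof does not turn an accepting run of SBLP into a solution efficiently.

\begin{question}
Suppose that SBLP solves $\PCSP(\A,\B)$ and the polymorphisms have bounded sign degree. Can a homomorphism to $\B$ be found in polynomial time?
\end{question}

\end{document}
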